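# Jump or Kink: The Exact Price of Super-efficiency in Break-point Estimation

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In segmented linear regression, a break-point can be located at rate $n^{-1}$ at every jump and at rate $n^{-1/2}$ at every kink, although the global minimax rate is $n^{-1/3}$. We determine what this super-efficiency costs. Among all estimators that are root-$n$ at kinks, the smallest possible maximal mean absolute error is asymptotic to $\{\sigma^2\log n/(\delta^2n)\}^{1/3}$, where $\sigma$ is the noise level and $\delta$ is the minimal size of the change. We also find the second-order term. Both terms are attained by a likelihood ratio pretest estimator that requires neither $\sigma$ nor $\delta$. The results are proved for segmented polynomials of any degree with unknown smoothness at the break-point, for all power losses of order at least one, and for every target rate between the parametric and the minimax rate.

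*Key words*: adaptation; change-point; constrained minimax risk; pretest; segmented polynomial regression

## 1. INTRODUCTION

An estimator that beats the minimax rate at some parameter values usually pays for it nearby. Whether the gain is worth having depends on how large the payment must be. Bickel (1983) studied this question for a normal mean. The constrained risk inequality of Brown & Low (1996), extended to general losses by Duchi & Ruan (2021), links it to the logarithmic cost of adaptation found by Lepskii (1990). Leeb & Pötscher (2008) describe the corresponding loss for sparse estimators.

Chen (2021) exhibited super-efficiency in segmented linear regression with one break-point. There the minimax rate for the location is $n^{-1/3}$, yet a Hodges-type estimator has mean absolute error $O(n^{-1})$ at every jump and $O(n^{-1/2})$ at every kink. Chen also showed that the maximal risk of that estimator is of larger order than $n^{-\gamma}$ for every $\gamma>1/6$. This leaves open how much of the deterioration from $n^{-1/3}$ is unavoidable.

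We settle this question. If an estimator has mean absolute error $O(n^{-1/2})$ at every kink, then its maximal risk is at least

$$
\Big(\frac{\sigma^2\log n}{\delta^2 n}\Big)^{1/3}\Big[1-\{1+o(1)\}\Big(\frac{4\log\log n}{3\log n}\Big)^{1/2}\Big]. \tag{1}
$$

We construct an estimator whose maximal risk equals (1). It retains both of Chen's pointwise rates, and at every fixed parameter it is asymptotically equivalent to the least squares estimator that is told the type of the break. Its risk is also the smallest possible at each jump size in the range where the loss occurs. Formula (1) is a special case of a result for polynomials of arbitrary degree, in which one estimator is root-$n$ at all continuous break-points, however many derivatives are continuous there.

Least squares theory for continuous segmented models goes back at least to Feder (1975). Hidalgo et al. (2019) found the cube-root rate of unconstrained least squares at a kink, and Hidalgo et al. (2023) gave a cube-root lower bound and a test of continuity for threshold regression. Ng et al. (2026) classify change-points of locally stationary series as jumps or kinks and then refit them. For piecewise polynomials with several break-points, Yu et al. (2022) obtained the localisation rate $(\log n/n)^{1/(2m+1)}$ when the $m$th derivative jumps, with a lower bound that matches up to the logarithm. They also gave a root-$n$ lower bound when the smoothness is known, and remarked that Chen's construction could be extended to that case. To our knowledge, the least maximal risk compatible with super-efficiency has not been determined in these models, even in order of magnitude.

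Section 2 sets up the model and Section 3 gives the lower bound. Section 4 constructs an estimator that attains it, and Section 5 describes the risk at small jumps. Section 6 contains a discussion. The proofs are in the appendix.

## 2. MODEL SETUP: SEGMENTED POLYNOMIAL REGRESSION WITH ONE BREAK-POINT

Fix a degree $p\ge1$. The observations are

$$
Y_i=f_\theta(x_i)+\sigma\varepsilon_i,\qquad x_i=i/(n+1)\qquad(i=1,\dots,n),
$$

where the $\varepsilon_i$ are independent $N(0,1)$ variables and $\sigma>0$ is fixed. The parameter $\theta=(\tau,B,D)$ consists of a location and two polynomials of degree at most $p$, and

$$
f_\theta(x)=B(x)+D(x)\mathbf 1_{\{x>\tau\}},\qquad D(x)=\sum_{k=0}^pa_k(x-\tau)^k .
$$

Write $|a|=\max_k|a_k|$. For a fixed $\delta\in(0,1/2)$, the parameter space is

$$
\Theta=\{\theta:\ \tau\in[\delta,1-\delta],\ |a|\ge\delta\}.
$$

No upper bound is imposed on the coefficients. The *order* of $\theta$ is $\min\{k:a_k\ne0\}$, and $\Theta_m$ is the set of parameters of order $m$. Thus $\Theta_0$ consists of jumps and $\Theta_1$ of kinks. For a fixed $q\ge1$, the risk of an estimator $T=T_n$ of $\tau$ is

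$$
R(\theta,T)=(E_\theta|T-\tau|^q)^{1/q}.
$$

The case $p=q=1$ is exactly the setting of Chen (2021), with jump size $a_0$ and change of slope $a_1$.

For local statements, we identify $\theta$ with the vector formed by $\tau$ and the Taylor coefficients of $B$ and $D$ at $\tau$, and put $U_n(\theta)=\{\theta'\in\Theta:\|\theta'-\theta\|\le1/\log n\}$.

## 3. A LOWER BOUND FOR ALL SUPER-EFFICIENT ESTIMATORS

Near a break-point of order $m\ge1$, the minimax rate is $n^{-1/(2m+1)}$; see Yu et al. (2022) for the lower bound and Lemma 3 below for the upper bound. For each $m=1,\dots,p$, choose a faster *target rate* $r_m=r_{m,n}$ with

$$
n^{-1/2}\le r_m\le n^{-1/(2m+1)},\qquad r_m=o(n^{-1/(2m+1)}).
$$

For $b>0$ and large $n$, define

$$
L_m=q\log\frac{n^{-1/(2m+1)}}{r_m},\qquad
\gamma_m=\Big(\frac{2\log L_m}{L_m}\Big)^{1/2},\qquad
\Delta_m(b)=\Big\{\frac{2(2m+1)\sigma^2L_m}{nb^2}\Big\}^{1/(2m+1)} .
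$$

Then $L_m\to\infty$ and $L_m\le(q/2)\log n$. The main case is $r_m=n^{-1/2}$, for which

$$
L_m=\frac{q(2m-1)}{2(2m+1)}\log n,\qquad
\Delta_m(b)=\Big\{\frac{q(2m-1)\sigma^2\log n}{nb^2}\Big\}^{1/(2m+1)}. \tag{2}
$$

**THEOREM 1.** *Fix $m\ge1$ and $\theta\in\Theta_m$, and suppose that $m=p$ or $|a|>\delta$. Every estimator with $R(\theta,T)=O(r_m)$ satisfies*

$$
\sup_{\theta'\in U_n(\theta)}R(\theta',T)\ge\Delta_m(|a_m|)\Big\{1-\frac{\gamma_m}{2m+1}-O(L_m^{-1/2})\Big\}.
$$

The estimator may depend on $\sigma$, $\delta$ and even on the point $\theta$. The condition that $m=p$ or $|a|>\delta$ only ensures that a small shift of the break-point does not leave $\Theta$.

**COROLLARY 1.** *If $R(\theta,T)=O(r_p)$ for every $\theta\in\Theta_p$, then*

$$
\sup_{\theta\in\Theta}R(\theta,T)\ge\Delta_p(\delta)\Big\{1-\frac{\gamma_p}{2p+1}-O(L_p^{-1/2})\Big\}.
$$

*Moreover, an estimator whose maximal risk over $\Theta$ is $O(n^{-1/(2p+1)})$ cannot have risk $o(n^{-1/(2p+1)})$ at any point of $\Theta_p$.*

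The first claim follows by taking $|a_p|=\delta$, and the second by taking $r_p=\max\{R(\theta,T),n^{-1/2}\}$ for large $n$.

To see where $\Delta_m$ comes from, keep both polynomials fixed and move the break-point by $d$. These are the alternatives used by Chen (2021) for $p=1$. The Kullback–Leibler divergence between the two distributions is about $na_m^2d^{2m+1}/\{2(2m+1)\sigma^2\}$. An estimator with risk $O(r_m)$ at $\theta$ strays by a distance of order $d$ with probability at most about $e^{-L_m}$. Such an event remains unlikely under the alternative until the divergence reaches $L_m$, which happens at $d=\Delta_m(|a_m|)$. This is the mechanism behind the inequality of Brown & Low (1996). To retain the constants, we truncate the likelihood ratio instead of using its second moment.

## 4. AN OPTIMAL SUPER-EFFICIENT ESTIMATOR

For $m=0,\dots,p$, let

$$
S_m=\min_{t,\,B',\,c_m,\dots,c_p}\ \sum_{i=1}^n\Big\{Y_i-B'(x_i)-\mathbf 1_{\{x_i>t\}}\sum_{k=m}^pc_k(x_i-t)^k\Big\}^2,
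$$

where $B'$ has degree at most $p$ and $t\in[x_{p+1},x_{n-p-1}]$. For such $t$ the design matrix has full rank. The profile sum of squares is continuous in $t$ if $m\ge1$, and is a right-continuous step function if $m=0$. Hence it has a smallest minimiser $\hat\tau_m$. Denote the corresponding coefficients by $\hat c_{m,k}$. In particular, $\hat\tau_0$ is the unconstrained least squares estimator.

Put $\hat\sigma^2=S_0/n$ and

$$
\lambda_m=L_m+\frac{m+q}{2}\log(1+L_m).
$$

We say that the order $m\ge1$ is *accepted* if

$$
S_m-S_0\le2\hat\sigma^2\lambda_m\qquad\text{and}\qquad|\hat c_{m,m}|\ge\frac{\max_{k\ge m}|\hat c_{m,k}|}{\log n}. \tag{3}
$$

Let $\hat m$ be the largest accepted order, with $\hat m=0$ if none is accepted. Our estimator is $\hat\tau=\hat\tau_{\hat m}$.

For $m=p$ the second condition in (3) always holds. So when $p=q=1$ and $r_1=n^{-1/2}$, the rule is to use the continuous fit exactly when

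$$
(S_1-S_0)/\hat\sigma^2\le\tfrac13\log n+2\log\big(1+\tfrac16\log n\big).
$$

Chen (2021) mentions comparing these two residual sums of squares as an alternative to thresholding the estimated jump, but does not calibrate or analyse the comparison. The leading term above is one third of the Bayesian information criterion's penalty for one parameter.

We first compare $\hat\tau$ with the estimator $\hat\tau_m$ that knows the true order.

**THEOREM 2.** *Fix $m\in\{0,\dots,p\}$ and $\eta\in(0,1]$. Uniformly over $\theta\in\Theta_m$ with $|a_m|\ge\eta|a|$, we have $\mathrm{pr}_\theta(\hat m=m)\to1$ and*

$$
\begin{aligned}
R(\theta,\hat\tau_0)&=O(n^{-1}),&(E_\theta|\hat\tau-\hat\tau_0|^q)^{1/q}&=o(n^{-1})&&\text{if }m=0,\\
R(\theta,\hat\tau_m)&=O(n^{-1/2}),&(E_\theta|\hat\tau-\hat\tau_m|^q)^{1/q}&=o(r_m)&&\text{if }m\ge1.
\end{aligned}
$$

Every fixed $\theta\in\Theta$ is covered by some $\eta$, and the whole of $\Theta_p$ is covered by $\eta=1$. With $r_m=n^{-1/2}$ for all $m$, the risk of $\hat\tau$ is therefore $O(n^{-1})$ at every jump and $O(n^{-1/2})$ at every continuous break-point. Our main result is that these rates are obtained at the least possible cost.

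**THEOREM 3.** *For every $m$ and $\theta$ as in Theorem 1,*

$$
\sup_{\theta'\in U_n(\theta)}R(\theta',\hat\tau)=\Delta_m(|a_m|)\Big[1-\{1+o(1)\}\frac{\gamma_m}{2m+1}\Big].
$$

*Furthermore,*

$$
\sup_{\theta\in\Theta}R(\theta,\hat\tau)=\Delta_p(\delta)\Big[1-\{1+o(1)\}\frac{\gamma_p}{2p+1}\Big].
$$

Since $L_m^{-1/2}=o(\gamma_m)$, these expansions match Theorem 1 and Corollary 1 to second order, simultaneously for all orders and all sizes of change. Taking $p=q=1$ in (2) gives (1).

## 5. THE RISK AT SMALL JUMPS

In the linear model, $\hat\tau$ is optimal in a stronger sense. Take $p=q=1$ and $r_1=n^{-1/2}$. Consider parameters $\theta_n$ with a fixed location $\tau\in(\delta,1-\delta)$, a fixed change of slope $a_1=b$ with $|b|\ge\delta$, and a bounded sequence of jumps $a_0=a_{0,n}$. The distance from $\tau$ to the intersection of the two lines is $d_n=|a_{0,n}/b|$. Put

$$
d_n^*=\Big(\frac{\sigma^2\log n}{nb^2}\Big)^{1/3},\qquad u_n=\Big(\frac{\log n}{3}\Big)^{1/2}\big\{(d_n/d_n^*)^{3/2}-1\big\},
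$$

and let $\Phi$ be the standard normal distribution function.

**THEOREM 4.** (i) *Suppose that $n^{1/2}d_n\to\infty$ and $\limsup u_n<\infty$. Every estimator with $\sup_{\theta\in\Theta_1}R(\theta,T)=O(n^{-1/2})$ satisfies*

$$
R(\theta_n,T)\ge\{1+o(1)\}\,d_n\Phi(-u_n).
$$

*The estimator $\hat\tau$ belongs to this class and attains equality.*

(ii) *If $\liminf d_n/d_n^*>1$, then $R(\theta_n,\hat\tau)=O\{1/(na_{0,n}^2)\}$.*

Below the threshold $d_n^*$, every estimator that is uniformly root-$n$ at kinks is drawn to the intersection of the lines, and its error grows linearly with the jump. Once $d_n$ exceeds $d_n^*$ by a fixed factor, the risk of $\hat\tau$ drops by a factor of order at least $\log n$, to the usual rate for locating a jump.

## 6. DISCUSSION

Super-efficiency on $\Theta_p$ and minimax rate-optimality are incompatible, but the conflict is mild. In the linear model with absolute loss, improving the risk at kinks by a factor $A_n\to\infty$, with $A_n\le n^{1/6}$, raises the best possible maximal risk to

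$$
\{1+o(1)\}\Big(\frac{6\sigma^2\log A_n}{\delta^2n}\Big)^{1/3}.
$$

The polynomial loss found by Chen (2021) is thus a feature of that particular estimator.

The logarithm in (1) comes from requiring the root-$n$ rate in expectation. If only $\hat\tau-\tau=O_p(n^{-1/2})$ is wanted, Theorem 2 allows $L_m$ to diverge arbitrarily slowly, because $\mathrm{pr}_\theta(\hat m=m)\to1$ for every choice of target rate. The maximal risk then exceeds the minimax rate by an arbitrarily slowly growing factor.

The second-order term in (1) decays slowly, so the leading term alone should not be used as a numerical approximation at moderate sample sizes. Our proofs use Gaussian errors, an equispaced design and a single break-point, and we make no claim beyond this setting.

## APPENDIX: PROOFS

Dividing the data by $\sigma$ leaves $\hat\tau$ unchanged and rescales the lower bound on $|a|$. We never use that this bound coincides with the margin for $\tau$, so we take $\sigma=1$ and keep the symbol $\delta$ for both.

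All statements are for sufficiently large $n$, and $c,C$ are positive constants that may change from line to line. Functions are identified with their vectors of values at the design points. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $\|\cdot\|_\infty$ for the supremum norm on $[0,1]$. When $m$ is fixed, we put $s=2m+1$ and drop the subscript from $r_m,L_m,\gamma_m$ and $\lambda_m$.

### Proof of Theorem 1

Let $d=\Delta_m(|a_m|)(1-\gamma)^{1/s}$ and $\theta'=(\tau',B,D)$, where $\tau'=\tau+d$ if $\tau\le1/2$ and $\tau'=\tau-d$ otherwise. The Taylor coefficients change by $O(d)$ and $a_p$ does not change, so $\theta'\in U_n(\theta)$. Between $\tau$ and $\tau'$ we have $D(x)=a_m(x-\tau)^m\{1+O(d)\}$. Hence

$$
v:=\|f_{\theta'}-f_\theta\|^2=\frac{na_m^2d^s}{s}\Big\{1+O\Big(d+\frac1{nd}\Big)\Big\}=2L(1-\gamma)+o(1).
$$

Let $A=\{|T-\tau|>d/L\}$. Since $d\ge n^{-1/s}$, Markov's inequality gives

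$$
\mathrm{pr}_\theta(A)\le(CrL/d)^q\le CL^qe^{-L}.
$$

Under $\theta'$, the log-likelihood ratio $\Lambda$ of $\theta'$ to $\theta$ is $N(v/2,v)$. For $y=L-(q+1)\log L$ we have

$$
\frac{y-v/2}{v^{1/2}}\ge\frac{L\gamma-O(\log L)}{(2L)^{1/2}}=(\log L)^{1/2}-O(L^{-1/2}\log L).
$$

Using $\Phi(-z)\le e^{-z^2/2}$ for $z\ge0$, we obtain

$$
\mathrm{pr}_{\theta'}(A)\le e^y\,\mathrm{pr}_\theta(A)+\mathrm{pr}_{\theta'}(\Lambda>y)\le CL^{-1}+CL^{-1/2}.
$$

Outside $A$ we have $|T-\tau'|\ge d(1-1/L)$. Therefore $R(\theta',T)\ge d\{1-O(L^{-1/2})\}$. The result follows from $(1-\gamma)^{1/s}=1-\gamma/s+O(\gamma^2)$ and $\gamma^2=o(L^{-1/2})$. □

### Ancillary lemmas

From here on, constants and remainder terms are uniform over $\theta\in\Theta$. They may depend on $\eta$ when the condition $|a_m|\ge\eta|a|$ is imposed. Put

$$
\rho=(\log n/n)^{1/2},\qquad h=n^{-1/(2p+2)}.
$$

For $t\in[0,1]$, let $V_t\subset\mathbb R^n$ be the space of piecewise polynomials of degree at most $p$ with an unrestricted break at $t$. Let $\Pi_t$ be the orthogonal projection onto $V_t$, and let $S(t)=\|Y-\Pi_tY\|^2$, so that $S_0=S(\hat\tau_0)$. For the true parameter $\theta=(\tau,B,D)$, define

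$$
g_t=f_{(t,B,D)}-f_\theta,\qquad v(t)=\|g_t\|^2,\qquad Z(t)=\langle\varepsilon,g_t\rangle-v(t)/2 .
$$

The vector $g_t$ equals $\pm D$ between $\tau$ and $t$ and vanishes elsewhere. The process $Z$ is the log-likelihood ratio for the location when both polynomials are known.

**LEMMA 1.** *Let $Q$ be a polynomial of degree at most $p$, let $J\subset[0,1]$ be an interval of length $\ell>0$, and let $b_k$ be the Taylor coefficients of $Q$ at an endpoint of $J$. With constants depending only on $p$,*

$$
\sup_JQ^2\asymp\frac1\ell\int_JQ^2\asymp\max_kb_k^2\ell^{2k},\qquad
\sum_{x_i\in J}Q(x_i)^2=\Big\{1+O\Big(\frac1{n\ell}\Big)\Big\}\,n\int_JQ^2 .
$$

*Proof.* After rescaling $J$ to $[0,1]$, the first claim is the equivalence of norms on a finite-dimensional space. The function $Q^2$ has at most $2p$ monotone pieces, so the sum differs from $(n+1)\int_JQ^2$ by at most $C\sup_JQ^2$. This gives the second claim. □

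Call a fit $f'=f_{(t,B',D')}$ *plausible* if $\|Y-f'\|^2\le\|\varepsilon\|^2+2q\log n$. The next lemma shows that, for such fits, estimating the polynomials changes the log-likelihood ratio by only $o(1)$.

**LEMMA 2.** *There is an event $\Omega$ with $\mathrm{pr}(\Omega^c)\le n^{-2q}$ on which the following hold. First, $\hat\sigma^2=1+O(\rho)$, $\|\Pi_\tau\varepsilon\|\le C(\log n)^{1/2}$ and*

$$
|\langle\varepsilon,g_t-g_u\rangle|\le C(\log n)^{1/2}\|g_t-g_u\|\qquad(t,u\in[0,1]). \tag{A1}
$$

*Second, every plausible fit $f_{(t,B',D')}$ satisfies*

$$
|t-\tau|\le h,\qquad\|D'-D\|_\infty\le C\rho,\qquad v(t)\le C\log n, \tag{A2}
$$

$$
\|\Pi_\tau g_t\|+\|\Pi_t(\varepsilon-g_t)-\Pi_\tau\varepsilon\|\le C(h\log n)^{1/2}, \tag{A3}
$$

$$
S(\tau)-S(t)=2Z(t)+o(1). \tag{A4}
$$

*Proof.* We begin with two deterministic bounds. Let $|t-\tau|\le h$. By Lemma 1, the two polynomial pieces of a unit vector in $V_t$ or $V_\tau$ are bounded by $Cn^{-1/2}$ on $[0,1]$. At most $Cnh$ design points lie between $t$ and $\tau$, so the Cauchy–Schwarz inequality gives

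$$
\|\Pi_tg_t\|+\|\Pi_\tau g_t\|\le Ch^{1/2}\|g_t\|. \tag{A5}
$$

Moving the break while keeping the pieces shows that every unit vector in either space is within $Ch^{1/2}$ of the other space. Since $\Pi_t-\Pi_\tau=(I-\Pi_\tau)\Pi_t-\Pi_\tau(I-\Pi_t)$, it follows that

$$
\|\Pi_t-\Pi_\tau\|_{\rm op}\le Ch^{1/2}. \tag{A6}
$$

Consider the projections onto the spaces $V_t+V_u$, together with the matrices $\Pi_t-\Pi_\tau$. These are $O(n^2)$ matrices $M$, each of rank at most $4p+4$. Let $\Omega$ be the event that $\|M\varepsilon\|\le C\|M\|_{\rm op}(\log n)^{1/2}$ for all of them and that $|\|\varepsilon\|^2-n|\le Cn\rho$. For large $C$, chi-squared tail bounds and a union bound give $\mathrm{pr}(\Omega^c)\le n^{-2q}$. On $\Omega$, the bound on $\|\Pi_\tau\varepsilon\|$ and (A1) are immediate.

Let $f'$ be plausible. Since $f'-f_\theta\in V_t+V_\tau$, the inequality

$$
\|f'-f_\theta\|^2\le2\langle\varepsilon,f'-f_\theta\rangle+2q\log n
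$$

gives $\|f'-f_\theta\|^2\le C\log n$ on $\Omega$.

Suppose that $t\ge\tau$. Lemma 1 on $[0,\tau]$ gives $\|B'-B\|_\infty\le C\rho$. If $t>\tau+h$, then $f'-f_\theta=B'-B-D$ on $(\tau,\tau+h]$. This polynomial has a Taylor coefficient at $\tau$ of size at least $\delta/2$. Lemma 1 would then give $\|f'-f_\theta\|^2\ge cnh^{2p+1}=cn^{1/(2p+2)}$, a contradiction. Thus $t\le\tau+h$, and Lemma 1 on $(t,1]$ gives $\|D'-D\|_\infty\le C\rho$. The case $t<\tau$ is the same with the two sides interchanged.

Both $f'$ and $f_\theta+g_t$ lie in $V_t$. By (A5), $\|f'-f_\theta\|\ge\|(I-\Pi_t)g_t\|\ge\|g_t\|/2$, which completes (A2). Now (A3) follows from (A5) and (A6). Next,

$$
S(t)=\|(I-\Pi_t)(\varepsilon-g_t)\|^2=\|\varepsilon\|^2-2Z(t)-\|\Pi_t(\varepsilon-g_t)\|^2,
\qquad S(\tau)=\|\varepsilon\|^2-\|\Pi_\tau\varepsilon\|^2 .
$$

Together with (A3), these give (A4) with remainder $O(h^{1/2}\log n)$. Finally, the unconstrained least squares fit is plausible. Hence $S_0=\|\varepsilon\|^2+O(\log n)$ and $\hat\sigma^2=1+O(\rho)$. □

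**LEMMA 3.** *For $u\in[0,1]$, $x\ge0$ and $y\in\mathbb R$,*

$$
\mathrm{pr}\{Z(t)\ge y\text{ for some }t\text{ with }v(t)\ge x\}\le2\exp\{-uy-u(1-u)x/2\}, \tag{A7}
$$

$$
\mathrm{pr}\{\Omega,\ v(\hat\tau_0)\ge x\}\le4e^{-x/8}. \tag{A8}
$$

*If $a_k\neq0$, then every $t\in[0,1]$ satisfies*

$$
|t-\tau|\le C/n+C\{v(t)/(na_k^2)\}^{1/(2k+1)}. \tag{A9}
$$

*If $|a_k|\ge\eta|a|$, then for every event $F\subset\Omega$ and every $x\ge1$,*

$$
E(|\hat\tau_0-\tau|^q\mathbf 1_F)\le C(x/n)^{q/(2k+1)}\{\mathrm{pr}(F)+e^{-x/8}\}, \tag{A10}
$$

*and in particular $R(\theta,\hat\tau_0)\le Cn^{-1/(2k+1)}$.*

*Proof.* As $t$ moves away from $\tau$ in either direction, $\exp\{uZ(t)+u(1-u)v(t)/2\}$ is a positive martingale with mean one, indexed by the design points passed. The maximal inequality on each side gives (A7).

On $\Omega$, (A4) and $S(\hat\tau_0)\le S(\tau)$ give $Z(\hat\tau_0)\ge-1$. Thus (A8) follows from (A7) with $u=1/2$.

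If $|t-\tau|\ge C/n$, Lemma 1 gives $v(t)\ge cna_k^2|t-\tau|^{2k+1}$, which proves (A9). When $|a_k|\ge\eta|a|\ge\eta\delta$, it follows that $|\hat\tau_0-\tau|\le C[\{1+v(\hat\tau_0)\}/n]^{1/(2k+1)}$. Splitting according to whether $v(\hat\tau_0)\le x$ and integrating (A8) gives (A10). For the last claim, take $F=\Omega$ and $x=1$, and note that the loss is at most one on $\Omega^c$. □

**LEMMA 4.** (i) *On $\Omega$, if the order $j\ge1$ is accepted, then its fit is plausible, $Z(\hat\tau_j)\ge-\lambda_j-o(1)$, and*

$$
|a_j|\ge\frac{|a|}{2\log n},\qquad|a_k|\le Ch|a|\quad(k<j). \tag{A11}
$$

*For given $\theta$ and $n$, at most one $j$ satisfies* (A11).

(ii) *Suppose that $m\ge1$ and $|a_m|\ge\eta|a|$. For a sufficiently large constant $K$, define the non-random set*

$$
\mathcal T=\{t:\ |t-\tau|\le h,\ |D^{(k)}(t)|\le K\rho\text{ for all }k<m\}.
$$

*For every $t_0\in\mathcal T$,*

$$
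D(x)=a_m\{1+O(h)\}(x-t_0)^m+O(\rho)\qquad(|x-\tau|\le h). \tag{A12}
$$

*If $\Omega$ holds and the fit of order $m$ is plausible, then $\hat\tau_m\in\mathcal T$ and, for every $t_0\in\mathcal T$,*

$$
|\hat\tau_m-t_0|\le C\rho,\qquad v(t_0)\le C\log n,\qquad Z(\hat\tau_m)=Z(t_0)+o(1). \tag{A13}
$$

*Consequently, if $t_0\in\mathcal T$ and $v(t_0)>0$, the event $G=\Omega\cap\{m\text{ is accepted}\}$ satisfies*

$$
\mathrm{pr}(G)\le\Phi\Big\{\frac{\lambda_m+1-v(t_0)/2}{v(t_0)^{1/2}}\Big\}. \tag{A14}
$$

*Proof.* (i) On $\Omega$, acceptance gives

$$
S(\hat\tau_j)\le S_j\le S(\tau)+2\lambda_j+o(1)\le\|\varepsilon\|^2+2q\log n.
$$

So the fit is plausible, and (A4) gives the bound on $Z(\hat\tau_j)$. Put $\hat c_{j,k}=0$ for $k<j$. By (A2), whenever the fit of order $j$ is plausible,

$$
\max_k|\hat c_{j,k}-a_k|\le C(\rho+h|a|)\le Ch|a|. \tag{A15}
$$

This and the second condition in (3) give (A11). Uniqueness follows from $h\log n\to0$.

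(ii) For $|x-\tau|\le h$ we have

$$
D^{(m)}(x)=m!\,a_m\{1+O(h)\}. \tag{A16}
$$

Taylor's theorem about $t_0$ now gives (A12). The fitted difference polynomial has a zero of multiplicity at least $m$ at $\hat\tau_m$, so (A2) gives $\hat\tau_m\in\mathcal T$.

Applying the mean value theorem to $D^{(m-1)}$ gives $|a_m||\hat\tau_m-t_0|\le C\rho$. Hence at most $Cn\rho$ design points lie between $t_0$ and $\hat\tau_m$, and by (A12) we have $|D|\le C\rho$ there. Thus

$$
\|g_{\hat\tau_m}-g_{t_0}\|^2\le Cn\rho^3=o(1/\log n).
$$

With (A1) and (A2), this proves (A13). On $G$, part (i) and (A13) give $Z(t_0)\ge-\lambda_m-1$. Since $Z(t_0)$ is $N\{-v(t_0)/2,v(t_0)\}$, (A14) follows. □

### Proof of Theorem 2

By (A11), no order other than $m$ is accepted on $\Omega$. If $m=0$, then $\hat m=0$ on $\Omega$, and the claims follow from Lemma 3 and $\mathrm{pr}(\Omega^c)\le n^{-2q}$. Now let $m\ge1$.

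*Step 1: the risk of $\hat\tau_m$.* Since $S_m\le\|\varepsilon\|^2$, the fit of order $m$ is plausible. Put $t=\hat\tau_m$ and write this fit as $f_\theta+g_t+w$ with $w\in V_t$. On $\Omega$, (A13) with $t_0=\tau$ gives $Z(t)=o(1)$. Expanding $\|\varepsilon-g_t-w\|^2\le\|\varepsilon\|^2$ and using (A3),

$$
\|w\|^2\le2\langle\varepsilon-g_t,w\rangle+2Z(t)\le2\|w\|(\|\Pi_\tau\varepsilon\|+1)+1.
$$

Hence $\|w\|\le2\|\Pi_\tau\varepsilon\|+3$. By Lemma 1 on each side of $t$, the fitted difference polynomial $D'$ satisfies $\|D'-D\|_\infty\le Cn^{-1/2}\|w\|$. Its derivative of order $m-1$ vanishes at $t$, while $D^{(m-1)}(\tau)=0$. So (A16) gives, on $\Omega$,

$$
|\hat\tau_m-\tau|\le C|D^{(m-1)}(t)|\le Cn^{-1/2}(1+\|\Pi_\tau\varepsilon\|). \tag{A17}
$$

As $\|\Pi_\tau\varepsilon\|^2$ is $\chi^2_{2p+2}$, we obtain $R(\theta,\hat\tau_m)=O(n^{-1/2})$.

*Step 2: the probability of rejection.* Let $F=\Omega\cap\{\hat m\ne m\}$. On $F$ we have $\hat m=0$. By (A15), the second condition in (3) holds on $\Omega$, so the first fails on $F$.

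Let $H$ be the projection onto the orthogonal complement, within $V_\tau$, of the subspace of fits with break-point $\tau$ and $c_0=\dots=c_{m-1}=0$. Then $H$ has rank $m$, $Hf_\theta=0$, and $S_m\le S(\tau)+\|H\varepsilon\|^2$. By (A4), on $F$,

$$
\|H\varepsilon\|^2/2+Z(\hat\tau_0)\ge\lambda-o(1).
$$

To decouple the two terms, let $\xi$ be an independent copy of $\varepsilon$, and define $Z^*$ in the same way as $Z$ with $\varepsilon$ replaced by $(I-H)\varepsilon+H\xi$. Then $Z^*$ has the law of $Z$ and is independent of $H\varepsilon$. Outside an event of probability $n^{-2q}$ we have $\|H\xi\|\le C(\log n)^{1/2}$. In that case, on $\Omega$, (A3) gives

$$
|Z(\hat\tau_0)-Z^*(\hat\tau_0)|\le(\|H\varepsilon\|+\|H\xi\|)\,\|\Pi_\tau g_{\hat\tau_0}\|=o(1).
$$

By (A7) with $u=1$, the tail of $\sup_tZ^*(t)$ is at most twice that of a standard exponential variable. Also, $\|H\varepsilon\|^2/2$ is gamma with shape $m/2$ and unit scale. If $\Gamma$ is gamma with shape $m/2+1$ and unit scale, it follows that

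$$
\mathrm{pr}(F)\le2\,\mathrm{pr}(\Gamma\ge\lambda-1)+n^{-2q}\le C\lambda^{m/2}e^{-\lambda}.
$$

In particular, $\mathrm{pr}(\hat m=m)\to1$.

*Step 3: the cost of rejection.* By (A10) with $k=m$ and $x=8\lambda$,

$$
E(|\hat\tau_0-\tau|^q\mathbf 1_F)\le Cn^{-q/s}\lambda^{q/s+m/2}e^{-\lambda}\le Cr^qL^{q/s-q/2}=o(r^q),
$$

where we used $n^{-q/s}e^{-L}=r^q$ and $s\ge3$. By (A17) and the Cauchy–Schwarz inequality, $E(|\hat\tau_m-\tau|^q\mathbf 1_F)=o(n^{-q/2})$. Since $\hat\tau=\hat\tau_m$ on $\Omega\setminus F$, we conclude that $E|\hat\tau-\hat\tau_m|^q=o(r^q)$. □

### Proof of Theorem 3

Theorem 2 gives $R(\theta,\hat\tau)=O(r_m)$ at each $\theta\in\Theta_m$ with $m\ge1$. The lower bounds therefore follow from Theorem 1 and Corollary 1.

For the upper bounds, fix $m\ge1$, $\eta\in(0,1]$ and a sequence $b_n$ with a finite positive limit, and write $\Delta=\Delta_m(b_n)$. We shall prove that, uniformly over $\theta\in\Theta$ with $|a_m|\ge\max(b_n,\eta|a|)$,

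$$
R(\theta,\hat\tau)\le\Delta[1-\{1+o(1)\}\gamma/s]. \tag{A18}
$$

This suffices. For the local claim, take $b_n=|a_m|-1/\log n$ and a small $\eta$, and note that $1/\log n=o(\gamma)$. For the global claim, cover $\Theta$ by the sets $\{|a_m|=|a|\}$ for $m=0,\dots,p$. Apply Theorem 2 when $m=0$, and (A18) with $b_n=\delta$ and $\eta=1$ otherwise. The sets with $m<p$ contribute $O\{(\log n/n)^{1/(2p-1)}\}=o\{\Delta_p(\delta)\}$.

*Step 1: reduction to one case.* By Lemma 3, $R(\theta,\hat\tau_0)\le Cn^{-1/s}=o(\Delta)$. By Lemma 4(i), at most one order $j$, determined by $\theta$ and $n$, can be accepted on $\Omega$, and $j\le m$. If no order can be accepted, then $R(\theta,\hat\tau)=o(\Delta)$. If $j<m$, then upon acceptance (A2), (A9) and (A11) give

$$
|\hat\tau_j-\tau|\le C\{(\log n)^3/n\}^{1/(2j+1)}=o(\Delta),
$$

and again $R(\theta,\hat\tau)=o(\Delta)$.

We may thus assume that $j=m$ and that the event $G$ of Lemma 4 is non-empty. Choose a non-random $t_0\in\mathcal T$ and put $d=|t_0-\tau|$. On $G$ we have $|\hat\tau-\tau|\le d+C\rho$, and on $\Omega\setminus G$ we have $\hat\tau=\hat\tau_0$. If $d\le\Delta/2$, then $R(\theta,\hat\tau)\le\Delta/2+o(\Delta)$. So assume that $d>\Delta/2$.

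*Step 2: a bound in one variable.* Put $y=v(t_0)/(2L)$ and $\pi=\mathrm{pr}(G)$. Since $d\ge n^{-1/s}$, each of $h$, $\rho/d^m$ and $1/(nd)$ is $O(n^{-c})$. By (A12) and Lemma 1,

$$
v(t_0)=\frac{na_m^2d^s}{s}\{1+O(n^{-c})\}\ge2L(d/\Delta)^s\{1-O(n^{-c})\}.
$$

Thus $y>0$ and $d+C\rho\le\Delta y^{1/s}\{1+O(n^{-c})\}$. Also $y\le C\log n$ by (A13).

On $F=\Omega\cap\{|\hat\tau_0-\tau|>\Delta/4\}$, (A9) gives $v(\hat\tau_0)\ge cL$. Hence (A8) and (A10) with $x=L$ give $E(|\hat\tau_0-\tau|^q\mathbf 1_F)\le C\Delta^qe^{-cL}$. Combining these bounds and using $L=O(\log n)$,

$$
\{R(\theta,\hat\tau)/\Delta\}^q\le W+O(1/L),\qquad W=\pi y^{q/s}+(1-\pi)/4. \tag{A19}
$$

By (A14), $\pi\le\Phi\{z(y)\}$, where

$$
z(y)=\frac{\lambda+1-Ly}{(2Ly)^{1/2}}
$$

is decreasing in $y$. Note that $\lambda+1-L=O(\log L)=o(L\gamma)$.

*Step 3: maximisation over $y$.* Fix $\kappa\in(0,1)$ and consider three ranges.

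If $y\le1-\kappa\gamma$, then $W\le\max(y^{q/s},1/4)\le(1-\kappa\gamma)^{q/s}$.

If $1-\kappa\gamma<y\le1+\gamma$, then $z(y)\le z(1-\kappa\gamma)=\{\kappa+o(1)\}(\log L)^{1/2}$. Hence $1-\pi\ge L^{-\kappa^2/2+o(1)}$, which is of larger order than $\gamma=L^{-1/2+o(1)}$. Therefore

$$
W\le1+C\gamma-3(1-\pi)/4\le(1-\kappa\gamma)^{q/s}.
$$

If $y>1+\gamma$, then $z(y)\le-\{1-o(1)\}(y-1)\{L/(2y)\}^{1/2}$, so $\pi\le\exp\{-L(y-1)^2/(5y)\}$. This is at most $L^{-1/5}$ for $y\le2$ and at most $e^{-Ly/20}$ for $y>2$. Hence $\pi y^{q/s}=o(1)$ uniformly, and $W\le1/4+o(1)$.

In all three cases $W\le(1-\kappa\gamma)^{q/s}$ for large $n$. Since $1/L=o(\gamma)$, (A19) gives $R(\theta,\hat\tau)\le\Delta[1-\{\kappa+o(1)\}\gamma/s]$. As $\kappa<1$ was arbitrary, (A18) follows. □

### Proof of Theorem 4

Here $m=1$ and $L=(\log n)/6$. Since $a_{0,n}$ is bounded, $|a_1|\ge\eta|a|$ for some fixed $\eta$. Let $t_0=\tau-a_{0,n}/b$ be the zero of $D$.

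(i) The assumptions give $d_n=O(d_n^*)$. Hence $t_0\in\mathcal T$ and $\theta_n^0=(t_0,B,D)\in\Theta_1$. By Lemma 1,

$$
v:=v(t_0)=\frac{nb^2d_n^3}{3}\Big\{1+O\Big(\frac1{nd_n}\Big)\Big\},\qquad v^{1/2}=(2L)^{1/2}+u_n+o(1).
$$

Also, $\Phi(-u_n)$ is bounded away from zero. By passing to subsequences, we may assume that $v$ is bounded or tends to infinity, and that $u_n$ is bounded or tends to $-\infty$.

For the lower bound, fix $\zeta\in(0,1)$ and let $A=\{|T-t_0|>\zeta d_n\}$. Then $\alpha:=\mathrm{pr}_{\theta_n^0}(A)=O\{1/(n^{1/2}d_n)\}=o(1)$. The Neyman–Pearson lemma gives

$$
\mathrm{pr}_{\theta_n}(A)\le\Phi\{\Phi^{-1}(\alpha)+v^{1/2}\}.
$$

If $v$ is bounded, the right side tends to zero. If $v\to\infty$, then $d_n\ge n^{-1/3}$, so $\alpha=O(e^{-L})$ and $\Phi^{-1}(\alpha)\le-(2L)^{1/2}+o(1)$. In both cases $\mathrm{pr}_{\theta_n}(A^c)\ge\Phi(-u_n)-o(1)$. On $A^c$ we have $|T-\tau|\ge(1-\zeta)d_n$. Letting $\zeta\downarrow0$ proves the lower bound.

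Theorem 2 gives $\sup_{\theta\in\Theta_1}R(\theta,\hat\tau)=O(n^{-1/2})$. For the upper bound, suppose first that $v\to\infty$. By Lemmas 3 and 4,

$$
R(\theta_n,\hat\tau)\le(d_n+C\rho)\,\mathrm{pr}(G)+Cn^{-1/3}=d_n\{\mathrm{pr}(G)+o(1)\}.
$$

Moreover, $\mathrm{pr}(G)\le\Phi(-u_n)+o(1)$. This is trivial if $u_n\to-\infty$. If $u_n$ is bounded, it follows from (A14), because $(\lambda+1-v/2)/v^{1/2}=-u_n+o(1)$.

Suppose next that $v$ is bounded, so that $\Phi(-u_n)\to1$. Truncating the log-likelihood ratio of $\theta_n$ to $\theta_n^0$ at $v/2+2(v\log n)^{1/2}$ gives

$$
E_{\theta_n}|\hat\tau-t_0|\le C\exp\{2(v\log n)^{1/2}\}R(\theta_n^0,\hat\tau)+n^{-2}.
$$

If $v\le1/\log n$, this is $O(n^{-1/2})=o(d_n)$. Otherwise $d_n\ge c(n\log n)^{-1/3}$, and the bound is $n^{-1/2+o(1)}=o(d_n)$. Hence $R(\theta_n,\hat\tau)\le d_n\{1+o(1)\}$, as required.

(ii) By (A8) and (A9) with $k=0$, we have $R(\theta_n,\hat\tau_0)=O\{1/(na_{0,n}^2)\}$. It remains to bound the contribution of $G$, which we may assume to be non-empty.

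On $G$, (A2) and (A9) give $|\hat\tau_1-\tau|\le Cd_n^*$, and $\hat\tau_1\in\mathcal T$ gives $|\hat\tau_1-t_0|\le C\rho$. Hence $d_n\le Cd_n^*$ and $t_0\in\mathcal T$. The assumption on $d_n$ gives $v(t_0)\ge2(1+c)L$, so (A14) yields $\mathrm{pr}(G)\le n^{-c'}$ for some $c'>0$. The contribution of $G$ is therefore at most $Cd_n^*n^{-c'}$. This is negligible, because $1/(na_{0,n}^2)\ge cd_n^*/\log n$. □
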